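\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,enumerate,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\DeclareMathOperator{\vspan}{span}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\yh}{\widehat{\vec y}}

\title[Cycle-independent bounds for Lanczos with compression]{Cycle-independent error bounds for the Lanczos method with rational Krylov compression}
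\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this work we study how the error of the low-memory Lanczos method of Casulli and Simunec for $f(A)\vec b$ depends on the number $s$ of cycles. The known bound on the distance from the uncompressed Lanczos approximation is $4(s-1)$ times a rational approximation error. For Markov functions of a positive definite matrix, we prove the bound $4\eta(1-\eta)^{-2}\norm{f(A)}_2\norm{\vec b}_2$ for all $s$, where $\eta$ is the relative accuracy with which the inner poles approximate the functions $1/(x-t)$ that make up $f$. As $\eta\to0$, this is optimal up to a factor $2$. For a general $f$, analytic in a fixed relative neighborhood of the positive spectral interval that contains no inner poles, we replace $4(s-1)$ by a polynomial in the number of poles and in the logarithms of the condition number and of the accuracy, provided that the relative accuracy above is at most $1/2$ for all $t\le0$. For $e^{-x}$ with finite poles outside $[0,\infty)$, we obtain a factor that depends only on the poles, uniformly over positive semidefinite matrices. For unrestricted functions and poles, we show that the best possible factor is exactly $2s$. The algorithm is not modified, and all results are in exact arithmetic.
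\end{abstract}

\maketitle

\section{Introduction}

Many large-scale computations require the vector $f(A)\vec b$, where $A\in\C^{n\times n}$ is Hermitian, $\vec b\in\C^n$, and $f$ is defined on an interval that contains the eigenvalues of $A$. The usual approach is to build an orthonormal basis $\widehat Q\in\C^{n\times M}$ of a polynomial or rational Krylov subspace \cite{Guettel13}, with first column $\vec b/\norm{\vec b}_2$, and to form the Lanczos approximation
\[
\yh:=\widehat Q f(T)\vec e_1\norm{\vec b}_2,\qquad T:=\widehat Q^HA\widehat Q.
\]
A short recurrence generates the columns of $\widehat Q$, but all of them enter $\yh$. Memory therefore becomes the bottleneck when convergence is slow.

Several remedies are compared in \cite{GS21}. The two-pass method \cite{Borici00} generates the basis twice instead of storing it. The multi-shift conjugate gradient method \cite{Eshof02} and the method of \cite{CGMM23} work with an explicit rational approximant of $f$. Restarted methods \cite{FGS14} discard the basis periodically, which may slow down convergence.

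Casulli and Simunec \cite{CS} proposed to compress the basis instead. Their method runs $s$ cycles of $m$ Lanczos steps. After each cycle it keeps $k$ vectors, selected by an inner rational Krylov subspace of a small matrix. It needs the poles of a good rational approximant of $f$, but not the approximant itself. If $q$ is the polynomial whose zeros are the finite inner poles and $f$ is analytic on the numerical range $\mathbb W(A)$, their main result \cite[Proposition~4.2]{CS} states that the output $\vec y_s$ satisfies
\begin{equation}\label{eq:CS}
\norm{\yh-\vec y_s}_2\le 4(s-1)\norm{\vec b}_2\min_{r\in\Pi_{k-1}/q}\norm{f-r}_{\mathbb W(A)}.
\end{equation}
The method is intended for large $s$. For polynomial Lanczos, $sm$ typically grows like the square root of the condition number of $A$, and it is not known when the poles are chosen.

More recently, compression has been extended to Lyapunov equations by Casulli, Hrobat and Kressner \cite{CHK} and to eigenvalue problems by Casulli, Kressner and Shao \cite{CKS}. The algorithm of \cite{CHK} uses a different update and keeps $2k$ vectors for $k$ poles. Its compression error does not depend on the number of cycles, which is presented in \cite[Section~3]{CHK} as an advantage over \eqref{eq:CS}.

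In this work we prove bounds independent of $s$ and $m$ for the original method of \cite{CS}. Let $\mathbb W(A)\subseteq[\alpha,\beta]$. We measure the quality of the inner poles by
\begin{equation}\label{eq:rho}
\rho(t):=\min_{r\in\Pi_k/q}\ \max_{x\in[\alpha,\beta]}|1-(x-t)r(x)|,\qquad t<\alpha,
\end{equation}
the best relative error in the approximation of $1/(x-t)$. Suppose that $\alpha>0$ and that $\rho(t)\le\eta<1$ for $t\le0$. For Zolotarev poles, $\eta$ decreases exponentially with $k$. For every Markov function with measure supported in $(-\infty,0]$, such as $x^{-1/2}$, Theorem~\ref{thm:markov} gives
\begin{equation}\label{eq:intro1}
\norm{\yh-\vec y_s}_2\le\frac{4\eta}{(1-\eta)^2}\,\norm{f}_{[\alpha,\beta]}\norm{\vec b}_2 .
\end{equation}
More generally, let $\beta\ge2\alpha$ and $0<\theta\le 1/2$. Assume that $f$ is analytic and bounded by $B$ on the discs $|z-x|\le\theta x$, $x\in[\alpha,\beta]$, and that these discs contain no inner poles. With $E=\min_{r\in\Pi_k/q}\norm{f-r}_{[\alpha,\beta]}$ and an absolute constant $C$, Theorem~\ref{thm:analytic} gives
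\begin{equation}\label{eq:intro2}
\norm{\yh-\vec y_s}_2\le\frac{C}{\theta^5(1-\eta)^2}\Big(k+\log\frac\beta\alpha+\log\frac BE\Big)^{10}E\,\norm{\vec b}_2 .
\end{equation}
The bound \eqref{eq:intro1} is explicit and can be used to choose $k$. We have not optimized the factor in \eqref{eq:intro2}, whose interest is asymptotic. Some assumptions are unavoidable: over all functions and poles, the best factor in \eqref{eq:CS} is $2s$ (Proposition~\ref{prop:sharp}).

The bound \eqref{eq:CS} is obtained by adding the norms of the errors of the single cycles. We show instead that, when $f$ is a resolvent, these errors combine into operators of Hardy type, whose norms do not grow with the number of terms.

Section~\ref{sec:background} recalls the method and some classical tools. Section~\ref{sec:error} describes the error and estimates it for resolvents. The main theorems, the lower bounds and a comparison with earlier results are in Section~\ref{sec:analysis}. Section~\ref{sec:applications} treats the exponential and the choice of poles for Markov functions, and Section~\ref{sec:conclusions} concludes.

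\subsection{Notation}
Vectors are written in bold, and $\Pi_k$ is the space of polynomials of degree at most $k$. We write $\norm f_{\mathcal S}$ for the supremum of $|f|$ on $\mathcal S$, $T-z$ for $T-zI$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The symbols $\perp$, $\oplus$, $\ominus$ and the orthogonal projector $P_{\cY}$ onto a subspace $\cY$ always refer to the Euclidean inner product. We set $\cK_k(S,\vec v)=\{p(S)\vec v:p\in\Pi_{k-1}\}$. The letter $C$ denotes absolute constants, and $C_\theta$ denotes constants that depend only on $\theta$. Exact arithmetic is assumed throughout.

\section{Background}\label{sec:background}

We first recall the algorithm, and then collect the inequalities used in its analysis.

\subsection{Lanczos with rational Krylov compression}\label{subsec:algorithm}
The following setting is fixed for the whole paper. Let $k,m\ge1$, $s\ge2$, $M=k+sm$ and $\mathbb W(A)\subseteq[\alpha,\beta]$. The $k$ inner poles lie in $(\C\cup\{\infty\})\setminus[\alpha,\beta]$ and form a list closed under conjugation. The monic polynomial $q\in\Pi_k$ whose zeros are the finite poles thus has real coefficients.

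Split $\C^M=\cB_1\oplus\dots\oplus\cB_s$ into consecutive coordinate blocks of dimensions $k+m,m,\dots,m$, and let $\cP_i=\cB_1\oplus\dots\oplus\cB_i$. The outer iteration is polynomial Lanczos, or rational Lanczos with an infinite pole at the first position of every block. Then \cite[Section~3]{CS}
\begin{equation}\label{eq:coupling}
P_{\cP_i}TP_{\cP_i^\perp}=\vec u_i\vec c_i^H,\qquad \vec u_i\in\cB_i,\quad\vec c_i\in\cB_{i+1},\qquad 1\le i\le s-1 .
\end{equation}
Our upper bounds use no property of the Hermitian matrix $T$ other than \eqref{eq:coupling} and $\mathbb W(T)\subseteq[\alpha,\beta]$.

Let $X_1$ be the coordinate basis of $\cB_1$. In cycle $i$, the method holds
\[
V_i=\widehat QX_i,\qquad S_i=X_i^HTX_i,\qquad\vec v_i=X_i^H\vec e_1\norm{\vec b}_2 .
\]
If $i<s$, it computes an orthonormal basis $U_i$ of $\{r(S_i)X_i^H\vec u_i:r\in\Pi_{k-1}/q\}$. As in \cite{CS}, we assume that there is no breakdown, so that $U_i$ has $k$ columns. The matrix $X_{i+1}$ consists of $X_iU_i$ followed by the coordinate basis of $\cB_{i+1}$. The approximations are $\vec y_1=V_1f(S_1)\vec v_1$ and
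\begin{equation}\label{eq:update}
\vec y_{i+1}=\vec y_i-V_iU_if(U_i^HS_iU_i)U_i^H\vec v_i+V_{i+1}f(S_{i+1})\vec v_{i+1}.
\end{equation}
Neither $\widehat Q$ nor $X_i$ is stored, since $V_i$, $S_i$ and $\vec v_i$ can be updated directly.

\subsection{A Hardy inequality}
The next result is a form of the weighted Hardy inequality \cite{Muckenhoupt72}. We include a proof, which follows the Vinogradov--Senichkin argument for Carleson embeddings \cite{Nikolskii86}.

\begin{proposition}\label{prop:hardy}
Let $\vec x_1,\dots,\vec x_p$ be vectors in an inner product space such that the numbers $a_{ij}=|\ip{\vec x_i,\vec x_j}|$ satisfy $a_{il}=a_{ij}a_{jl}$ for $i\le j\le l$. If $\mu_l\ge0$ and $\sum_{l\ge i}\mu_la_{il}^2\le K$ for all $i$, then
\[
\sum_i\mu_i|\ip{\vec x,\vec x_i}|^2\le4K\norm{\vec x}^2\qquad\text{for all }\vec x.
\]
\end{proposition}
\begin{proof}
Let $Z=[\sqrt{\mu_i\mu_j}\,a_{ij}]$. The best constant in the inequality is the norm of the Gram matrix of the vectors $\sqrt{\mu_i}\vec x_i$, which is at most $\norm Z_2$. Let $U$ be the upper triangular part of $Z$, diagonal included. For $i\le j$,
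\[
(UU^H)_{ij}=\sqrt{\mu_i\mu_j}\,a_{ij}\sum_{l\ge j}\mu_la_{jl}^2\le KZ_{ij}.
\]
All entries are nonnegative, so $\norm U_2^2\le K\norm Z_2$ and $\norm Z_2\le2\norm U_2$. Hence $\norm Z_2\le4K$.
\end{proof}

\subsection{Approximation errors near an interval}
The Bernstein ellipse with parameter $R\ge1$ of an interval $\mathcal I$ of length $\ell$ has foci at the endpoints of $\mathcal I$ and major axis $\ell\cosh(\log R)$. Inside it, every $p\in\Pi_k$ satisfies Bernstein's inequality $|p|\le R^k\norm p_{\mathcal I}$. Since $\cosh u\ge1+u^2/2$, a point within distance $d\ell$ of $\mathcal I$ lies on an ellipse with
\begin{equation}\label{eq:ellipse}
\log R\le2\sqrt d .
\end{equation}
For $\alpha>0$ and $0<\delta\le1/2$, we define the relative neighborhood
\[
\Omega_\delta:=\{z\in\C:\ |z-x|\le\delta x\text{ for some }x\in[\alpha,\beta]\}.
\]
This is the convex hull of two discs. Its boundary consists of two circular arcs and two segments of the rays $\arg z=\pm\arcsin\delta$.

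\begin{proposition}\label{prop:bernstein}
Let $0<2\alpha\le\beta$ and $0<\theta\le1/2$. Assume that $f$ is analytic on $\Omega_\theta$, that $\norm f_{\Omega_\theta}\le B$, and that $\Omega_\theta$ contains no inner poles. If $r\in\Pi_k/q$ satisfies $\norm{f-r}_{[\alpha,\beta]}\le E$ with $0<E\le B$, and $N\ge k+\log(B/E)$, then
\[
\norm{f-r}_{\Omega_\delta}\le9E\qquad\text{for }\delta=\theta/(8N)^2 .
\]
\end{proposition}
\begin{proof}
Let $|z-x|\le\delta x$ with $x\in[\alpha,\beta]$. Choose an interval $\mathcal I\subseteq[\alpha,\beta]$ of length $\theta x/4$ containing $x$. Its ellipse with parameter $2$ lies in the disc of center $x$ and radius $\theta x/2$, where $|q|$ varies by a factor of at most $3^k$. On that ellipse, Bernstein's inequality gives $|r|\le6^k\cdot2B$, so $|f-r|\le3\cdot6^kB\le e^{3N}E$. By \eqref{eq:ellipse}, $z$ lies on an ellipse with $\log R\le1/(2N)<\log 2$. Hadamard's three-circles theorem, applied after the Joukowski map, yields $|f(z)-r(z)|\le E\exp(3N\log R/\log2)\le9E$.
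\end{proof}

\section{Error description}\label{sec:error}

In this section we write the error in terms of compressions of $T$ and estimate it for resolvents. For a subspace $\cY\subseteq\C^M$ with orthonormal basis $Y$, and for $z\notin[\alpha,\beta]$, let
\[
f_{\cY}:=Yf(Y^HTY)Y^H,\qquad R_{\cY}(z):=Y(Y^HTY-z)^{-1}Y^H,\qquad R(z):=(T-z)^{-1}.
\]
Let $\cW_i$ be the range of $X_iU_i$, which is the retained subspace, and let $\cD_i=\cP_i\ominus\cW_i$ be the discarded one. We set $\cP_0=\cW_0=\cD_0=\{\vec0\}$. The range of $X_{i+1}$ is $\cX_{i+1}=\cW_i\oplus\cB_{i+1}$. Since $\cW_{i+1}\subseteq\cX_{i+1}$, the subspaces $\cD_i$ increase with $i$. Summing \eqref{eq:update} gives
\begin{equation}\label{eq:F}
\vec y_s-\yh=\widehat Q\big(F(f)-f(T)\big)\vec e_1\norm{\vec b}_2,\qquad
F(f):=\sum_{i=0}^{s-1}\big(f_{\cW_i\oplus\cB_{i+1}}-f_{\cW_i}\big).
\end{equation}
The same sum with $\cP_i$ in place of $\cW_i$ telescopes to $f(T)$. When $f(x)=1/(x-z)$, we write $F_z=F(f)$ and $\Delta(z)=F_z-R(z)$. The sum $F_z$ has the same form as the classical expression for the inverse of a band extension \cite{DG81}, although we do not use that theory.

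\subsection{Retained and discarded subspaces}
For $\cY\subseteq\cP_i$ we write $h_{\cY}(z)=\vec u_i^HR_{\cY}(z)\vec u_i$; the index $i$ will be clear from the context. Let $\chi_i$ be the monic characteristic polynomial of the compression of $T$ to $\cW_i$, and define
\[
\vec\nu_i:=(\chi_i/q)_{\cP_i}\vec u_i,\qquad\sigma_i(z):=q(z)/\chi_i(z).
\]
Parts (a) and (b) below are variants of \cite[Proposition~3.3]{CHK} and \cite[Corollary~2.6]{CS}. Part (d) is the familiar collinearity of the residuals of shifted linear systems.

\begin{proposition}\label{prop:subspaces}
The following hold for $1\le i\le s-1$.
\begin{enumerate}[(a)]
\item $\cW_i=\{r_{\cP_i}\vec u_i:r\in\Pi_{k-1}/q\}$.
\item If $r\in\Pi_k/q$, $j>i$ and $\vec y\in\cP_j\ominus\cP_i$, then $r_{\cP_j}\vec y\perp\cD_i$.
\item $\vec\nu_i\in\cD_i\ominus\cD_{i-1}$, and the range of $P_{\cD_i}TP_{\cD_i^\perp}$ is contained in $\vspan(\vec\nu_i)$.
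\item $\vec u_i-(T-z)R_{\cW_i}(z)\vec u_i=\sigma_i(z)\vec\nu_i-h_{\cW_i}(z)\vec c_i$ for $z\notin[\alpha,\beta]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $T_{(j)}$ be the compression of $T$ to $\cP_j$, and let $P=P_{\cP_i}$. Part (a) holds for $i=1$ by definition. Assume it for some $i$. For $\vec w\in\cP_j$, \eqref{eq:coupling} gives $PT_{(j)}\vec w=T_{(i)}P\vec w+\vec u_i\vec c_i^H\vec w$. By induction on the degree,
\[
Pp(T_{(j)})\vec w-p(T_{(i)})P\vec w\in\cK_k(T_{(i)},\vec u_i)\qquad\text{for }p\in\Pi_k .
\]
Take $r=p/q$ and $\vec w=r_{\cP_j}\vec y$, and apply $P$ to $q(T_{(j)})\vec w=p(T_{(j)})\vec y$. Since $P\vec y=\vec 0$, we get $q(T_{(i)})P\vec w\in\cK_k(T_{(i)},\vec u_i)$, that is, $P\vec w\in\cW_i$. This is (b).

If $i+1<s$, let $\vec v=q(T_{(i+1)})^{-1}\vec u_{i+1}$. By (b), $p(T_{(i+1)})\vec v\in\cX_{i+1}$ for all $p\in\Pi_k$, and hence $p_{\cX_{i+1}}\vec v=p(T_{(i+1)})\vec v$. In particular $q_{\cX_{i+1}}\vec v=\vec u_{i+1}$. It follows that $r_{\cX_{i+1}}\vec u_{i+1}=r_{\cP_{i+1}}\vec u_{i+1}$ for all $r\in\Pi_k/q$. This proves (a) for $i+1$, and also $\vec\nu_{i+1}\in\cX_{i+1}$. Clearly $\vec\nu_1\in\cX_1$.

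Now let $\vec v=q(T_{(i)})^{-1}\vec u_i$, so that $\cW_i=\cK_k(T_{(i)},\vec v)$ and $\vec\nu_i=\chi_i(T_{(i)})\vec v$. By the Cayley--Hamilton theorem, $P_{\cW_i}\vec\nu_i=(\chi_i)_{\cW_i}\vec v=\vec0$. Thus $\vec\nu_i\in\cX_i\ominus\cW_i=\cD_i\ominus\cD_{i-1}$. The space $\cK_{k+1}(T_{(i)},\vec v)=\cW_i+\vspan(\vec\nu_i)$ contains $T_{(i)}\cW_i$ and $\vec u_i$. Since $\cD_i^\perp=\cW_i\oplus\cP_i^\perp$, it contains $PT\cD_i^\perp$, and (c) follows.

Finally, $q(x)-\sigma_i(z)\chi_i(x)=(x-z)p(x)$ for some $p\in\Pi_{k-1}$. Therefore
\[
\vec u_i-(T_{(i)}-z)p(T_{(i)})\vec v=\sigma_i(z)\vec\nu_i\perp\cW_i,
\]
which shows that $p(T_{(i)})\vec v=R_{\cW_i}(z)\vec u_i$. This is the component of (d) in $\cP_i$. The component in $\cP_i^\perp$ follows from \eqref{eq:coupling}.
\end{proof}

For $\cY\subseteq\cP_i$, block elimination gives
\begin{equation}\label{eq:block}
R_{\cY\oplus\cB_{i+1}}(z)-R_{\cY}(z)=J_{\cY}(z)\Sigma_{\cY}(z)^{-1}J_{\cY}(\bar z)^H,
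\end{equation}
where $J_{\cY}(z):\cB_{i+1}\to\C^M$ and $\Sigma_{\cY}(z):\cB_{i+1}\to\cB_{i+1}$ are defined by
\[
J_{\cY}(z)\vec e=\vec e-R_{\cY}(z)\vec u_i\vec c_i^H\vec e,\qquad
\Sigma_{\cY}(z)\vec e=P_{\cB_{i+1}}(T-z)\vec e-h_{\cY}(z)\vec c_i\vec c_i^H\vec e.
\]
Here and below, all terms containing $\vec c_0$ are zero. Since $(T-z)J_{\cY}(z)\vec e\perp\cY$, we have
\begin{equation}\label{eq:schurform}
\vec e^H\Sigma_{\cY}(z)\vec e=\vec w^H(T-z)\vec w,\qquad\vec w=J_{\cY}(z)\vec e\in\vec e+\cY.
\end{equation}
A first consequence of \eqref{eq:block} is the exactness property \cite[Proposition~4.1]{CS}, with one more degree in the numerator.

\begin{proposition}\label{prop:exact}
Let $r\in\Pi_k/q$. Then $r(z)\Delta(z)$ is analytic in $\C\setminus[\alpha,\beta]$ and $F(r)=r(T)$. If $\Gamma$ is a positively oriented Jordan curve around $[\alpha,\beta]$ that avoids the inner poles, and $f$ is analytic on and inside $\Gamma$, then
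\begin{equation}\label{eq:contour}
F(f)-f(T)=-\frac1{2\pi\mathrm i}\int_\Gamma\big(f(z)-r(z)\big)\Delta(z)\,dz .
\end{equation}
\end{proposition}
\begin{proof}
Applying $R_{\cP_i}(z)$ to Proposition~\ref{prop:subspaces}(d) gives
\begin{equation}\label{eq:galerkin}
\big(R_{\cP_i}(z)-R_{\cW_i}(z)\big)\vec u_i=\sigma_i(z)R_{\cP_i}(z)\vec\nu_i .
\end{equation}
Hence, when $\cY$ changes from $\cP_i$ to $\cW_i$, each of $J_{\cY}(z)$, $J_{\cY}(\bar z)^H$ and $\Sigma_{\cY}(z)$ changes by $\sigma_i(z)$ times a function that is analytic outside $[\alpha,\beta]$ and $O(z^{-1})$ at infinity. Moreover $J_{\cY}(z)=O(1)$ and $\Sigma_{\cY}(z)^{-1}=O(z^{-1})$. The function $r\sigma_i=rq/\chi_i$ is analytic outside $[\alpha,\beta]$ and bounded at infinity. By \eqref{eq:block}, $r\Delta$ is analytic outside $[\alpha,\beta]$ and $O(z^{-2})$, so $\int_\Gamma r\Delta\,dz=0$. Cauchy's formula now gives \eqref{eq:contour}. Taking $f=r$ and $\Gamma$ close to the interval gives $F(r)=r(T)$.
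\end{proof}

\subsection{A single cycle}
Fix a real $t<\alpha$, a point $z\in\C$ and a number $\kappa\ge1$ such that
\begin{equation}\label{eq:admissible}
\kappa^{-1}(x-t)\le|x-z|\le x-t\qquad\text{for all }x\in[\alpha,\beta].
\end{equation}
The choice $z=t$, $\kappa=1$ is allowed. Let $H=T-t$ and $G=T-z$. From now on $\ip{\vec x,\vec y}=\vec y^HH\vec x$ is the energy inner product, with norm $\norm\cdot_H$. By diagonalizing $T$, and by applying \eqref{eq:admissible} to a Rayleigh quotient, we obtain
\begin{equation}\label{eq:coercive}
|\vec y^HG\vec x|\le\norm{\vec x}_H\norm{\vec y}_H,\qquad|\vec x^HG\vec x|\ge\kappa^{-1}\norm{\vec x}_H^2 .
\end{equation}
If $\vec w=R_{\cY}(z)G\vec x$, then $\vec w^HG\vec w=\vec w^HG\vec x$, and so $\norm{\vec w}_H\le\kappa\norm{\vec x}_H$. We also have
\begin{equation}\label{eq:shift}
|z-t|\le2(\alpha-t),\qquad(\alpha-t)\norm{\vec x}_2^2\le\norm{\vec x}_H^2 .
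\end{equation}

To the compression in cycle $i$, $1\le i\le s-1$, we associate two vectors. Let $\gamma_i=\norm{H^{-1}\vec c_i}_H$, $\lambda_i=\norm{H^{-1}\vec\nu_i}_H$ and
\[
\vec\phi_i:=H^{-1}\vec c_i/\gamma_i,\qquad\vec\psi_i:=H^{-1}\vec\nu_i/\lambda_i,\qquad\varrho_i:=|\ip{\vec\psi_i,\vec\phi_i}|,
\]
with $\vec\psi_i=\vec0$ if $\vec\nu_i=\vec0$. Thus $\vec c_i^H\vec x=\gamma_i\ip{\vec x,\vec\phi_i}$ and $\vec\nu_i^H\vec x=\lambda_i\ip{\vec x,\vec\psi_i}$. The matrices
\[
\Phi_j:=I-R_{\cP_j}(t)H,\qquad\Psi_j:=I-R_{\cD_j^\perp}(t)H
\]
are the energy-orthogonal projectors onto $H^{-1}\cP_j^\perp$ and $H^{-1}\cD_j$, respectively. In particular, $\Phi_j\vec\phi_l=\vec\phi_l$ for $l\ge j$, and $\Psi_j\vec\psi_i=\vec\psi_i$ for $i\le j$.

For $\vec y\in\cP_j$, the vector $H\Phi_jH^{-1}\vec y=-P_{\cP_j^\perp}TR_{\cP_j}(t)\vec y$ is a multiple of $\vec c_j$, by \eqref{eq:coupling}. Similarly, for $\vec y\perp\cD_j$, the vector $H\Psi_jH^{-1}\vec y$ is a multiple of $\vec\nu_j$, by Proposition~\ref{prop:subspaces}(c). Since $\vec c_i\in\cB_{i+1}$ and $\vec\nu_i\in\cD_i\ominus\cD_{i-1}$, we conclude that
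\begin{equation}\label{eq:rankone}
\begin{aligned}
\Phi_j\vec x&=\ip{\vec x,\vec\phi_j}\vec\phi_j&&\text{for }\vec x\in\{\vec\phi_i,\vec\psi_i:i\le j\},\\
\Psi_j\vec x&=\ip{\vec x,\vec\psi_j}\vec\psi_j&&\text{for }\vec x\in\{\vec\phi_l,\vec\psi_l:l\ge j\}.
\end{aligned}
\end{equation}

In view of \eqref{eq:block}, we compare the following vectors of $\cB_{i+1}$, for $0\le i\le s-1$:
\[
\vec g_i(z,\vec x):=J_{\cW_i}(\bar z)^H(T-z)\vec x,\qquad\vec g_i^0(\vec x):=J_{\cP_i}(t)^HH\vec x .
\]

\begin{proposition}\label{prop:single}
Let $d_i(z)=h_{\cP_i}(t)-h_{\cW_i}(z)$. Then
\begin{equation}\label{eq:g}
\vec g_i(z,\vec x)=\vec g_i^0(\vec x)+(t-z)P_{\cB_{i+1}}\vec x+\vec c_i\big(\lambda_i\sigma_i(z)\ip{\vec x,\vec\psi_i}+\gamma_id_i(z)\ip{\vec x,\vec\phi_i}\big).
\end{equation}
For $1\le i\le s-1$ we have $\varrho_i\le\rho(t)<1$ and
\begin{align}
\gamma_i\lambda_i|\sigma_i(t)|&=\frac{\varrho_i}{1-\varrho_i^2},&\gamma_i^2d_i(t)&=\frac{\varrho_i^2}{1-\varrho_i^2},\label{eq:real}\\
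\gamma_i\lambda_i|\sigma_i(z)|&\le\frac{2\kappa}{1-\varrho_i^2},&\gamma_i^2|d_i(z)|&\le\frac{6\kappa}{1-\varrho_i^2}.\label{eq:complex}
\end{align}
\end{proposition}
\begin{proof}
Identity \eqref{eq:g} is immediate for $i=0$. Let $i\ge1$ and drop this index. Set $P'=P_{\cP^\perp}$ and $K_z=G-GR_{\cW}(z)G$. We have $P'G=P'GP'+\vec c\vec u^H$. Together with the adjoint of Proposition~\ref{prop:subspaces}(d) at $\bar z$, this gives
\begin{equation}\label{eq:K}
P'K_z=P'GP'+\vec c\big(\sigma(z)\vec\nu^H-h_{\cW}(z)\vec c^H\big).
\end{equation}
Now $\vec g(z,\vec x)=P_{\cB_{i+1}}K_z\vec x$, while \eqref{eq:coupling} gives $\vec g^0(\vec x)=P_{\cB_{i+1}}HP'\vec x-h_{\cP}(t)\vec c\vec c^H\vec x$. Subtracting yields \eqref{eq:g}.

Constants belong to $\Pi_k/q$, so $\rho(t)\le(\beta-\alpha)/(\beta+\alpha-2t)<1$. Since $q$ is real, Proposition~\ref{prop:subspaces}(b) implies $\vec c^Hr(T)\vec\nu=0$ for all $r\in\Pi_k/q$. Hence
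\[
\gamma\lambda\varrho=|\vec c^HH^{-1}\vec\nu|=|\vec c^HH^{-1/2}(I-Hr(T))H^{-1/2}\vec\nu|\le\gamma\lambda\norm{I-Hr(T)}_2,
\]
and $\varrho\le\rho(t)$.

Assume that $\vec\nu\ne\vec0$, and let $\zeta=\ip{\vec\psi,\vec\phi}$. By \eqref{eq:rankone},
\[
\vec x':=\vec\psi-\zeta\vec\phi=(I-\Phi)\vec\psi\in\cP,\qquad
\vec y':=\vec\phi-\bar\zeta\vec\psi=(I-\Psi)\vec\phi\in\cW\oplus\cP^\perp .
\]
Both vectors have squared energy norm $1-\varrho^2$. Moreover $\vec\nu^H\vec x'=\lambda(1-\varrho^2)$, $\vec c^H\vec y'=\gamma(1-\varrho^2)$ and $\vec c^H\vec x'=\vec\nu^H\vec y'=0$. The range of $K_z$ is orthogonal to $\cW$, so \eqref{eq:K} gives
\begin{align}
(\vec y')^HK_z\vec x'&=\gamma\lambda\sigma(z)(1-\varrho^2)^2,\label{eq:test1}\\
(\vec y')^HK_z\vec y'&=(P'\vec y')^HG(P'\vec y')-\gamma^2h_{\cW}(z)(1-\varrho^2)^2.\label{eq:test2}
\end{align}
At $z=t$ we have $K_t\vec x'=H\vec x'$ and $K_t\vec y'=H\vec y'$, because $\vec c,\vec\nu\perp\cW$. The left-hand sides are then $-\zeta(1-\varrho^2)$ and $1-\varrho^2$. This proves the first identity in \eqref{eq:real}. The second follows from Pythagoras' theorem and \eqref{eq:galerkin}:
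\[
d(t)=\norm{(R_{\cP}(t)-R_{\cW}(t))\vec u}_H^2=|\sigma(t)|^2\lambda^2\norm{\vec x'}_H^2 .
\]
For general $z$, the left-hand sides of \eqref{eq:test1} and \eqref{eq:test2} have modulus at most $(1+\kappa)(1-\varrho^2)$, by \eqref{eq:coercive}. This gives the first bound in \eqref{eq:complex}. Subtracting \eqref{eq:test2} at $z$ and at $t$ and using \eqref{eq:shift}, we get
\[
\gamma^2|h_{\cW}(z)-h_{\cW}(t)|(1-\varrho^2)\le(1+\kappa)+1+2\le5\kappa .
\]
Together with \eqref{eq:real}, this gives the second bound. If $\vec\nu=\vec0$, then $\lambda=\varrho=d(t)=0$, and the argument for the last bound applies with $\vec y'=\vec\phi$.
\end{proof}

\subsection{Summation over the cycles}
Set $\vec\phi_s=\vec0$ and $\Phi_s=0$, and define
\begin{equation}\label{eq:omega}
\omega_i:=1-|\ip{\vec\phi_i,\vec\phi_{i+1}}|^2=\norm{(I-\Phi_{i+1})\vec\phi_i}_H^2=\gamma_i^{-2}\,\vec c_i^H\Sigma_{\cP_i}(t)^{-1}\vec c_i .
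\end{equation}
The two equalities follow from \eqref{eq:rankone} and \eqref{eq:block}. The next proposition is the step that removes the dependence on $s$.

\begin{proposition}\label{prop:sums}
For every $\vec x\in\C^M$ and $L\ge1$, with sums over $1\le i\le s-1$,
\begin{align}
\sum\omega_i|\ip{\vec x,\vec\phi_i}|^2&\le4\norm{\vec x}_H^2,\label{eq:H1}\\
\sum\omega_i\varrho_i^2|\ip{\vec x,\vec\psi_i}|^2&\le4\rho(t)^2\norm{\vec x}_H^2,\label{eq:H2}\\
\sum\omega_i\min\{1,L^2\varrho_i^2\}|\ip{\vec x,\vec\psi_i}|^2&\le4(1+2\log L)\norm{\vec x}_H^2.\label{eq:H3}
\end{align}
\end{proposition}
\begin{proof}
Let $a_{ij}=|\ip{\vec\phi_i,\vec\phi_j}|$ and $b_{ij}=|\ip{\vec\psi_i,\vec\psi_j}|$. For $i\le j\le l$ we have $\ip{\vec\phi_i,\vec\phi_l}=\ip{\Phi_j\vec\phi_i,\vec\phi_l}$ and $\ip{\vec\psi_i,\vec\psi_l}=\ip{\vec\psi_i,\Psi_j\vec\psi_l}$. By \eqref{eq:rankone}, $a_{il}=a_{ij}a_{jl}$ and $b_{il}=b_{ij}b_{jl}$, so Proposition~\ref{prop:hardy} applies to both families. The two families are linked by $\ip{\Phi_i\vec\psi_i,\vec\phi_l}=\ip{\vec\psi_i,\vec\phi_l}=\ip{\vec\psi_i,\Psi_l\vec\phi_l}$, which gives
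\begin{equation}\label{eq:link}
\varrho_i\,a_{il}=\varrho_l\,b_{il}\qquad(i\le l).
\end{equation}
Fix $i$ and let $p_l=a_{il}^2$. Then $p_i=1$, $p_s=0$ and $\omega_lp_l=p_l-p_{l+1}$. Therefore
\[
\sum_{l\ge i}\omega_la_{il}^2=1,\qquad\sum_{l\ge i}\omega_l\varrho_l^2b_{il}^2=\varrho_i^2\le\rho(t)^2 .
\]
Using \eqref{eq:link} and $b_{il},\varrho_i\le1$, we also get
\[
\sum_{l\ge i}\omega_l\min\{1,L^2\varrho_l^2\}b_{il}^2\le\sum_{l\ge i}\omega_l\min\{1,L^2p_l\}\le\int_0^1\min\{p^{-1},L^2\}\,dp=1+2\log L.
\]
The three claims now follow from Proposition~\ref{prop:hardy}.
\end{proof}

\begin{proposition}\label{prop:resolvent}
Let $t<\alpha$ and $\rho=\rho(t)$. Then
\begin{equation}\label{eq:resreal}
-\frac{4\rho}{(1-\rho)^2}R(t)\preceq\Delta(t)\preceq\frac{4\rho}{(1-\rho)^2}R(t).
\end{equation}
If \eqref{eq:admissible} holds, $q(t)\ne0$ and $L\ge\max\{1,\kappa^k|q(z)/q(t)|\}$, then for all $\vec x,\vec y$
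\begin{equation}\label{eq:rescomplex}
|\vec y^H\Delta(z)\vec x|\le\frac{362\,\kappa^3(1+2\log L)}{(1-\rho)^2}\norm{R(z)\vec x}_H\norm{R(z)\vec y}_H .
\end{equation}
\end{proposition}
\begin{proof}
For a sequence $\vec g=(\vec g_i)_{i=0}^{s-1}$ with $\vec g_i\in\cB_{i+1}$, let $\norm{\vec g}_*^2=\sum_i\vec g_i^H\Sigma_{\cP_i}(t)^{-1}\vec g_i$. Summing \eqref{eq:block} over $i$, first with $\cY=\cP_i$ and then with $\cY=\cW_i$, gives
\begin{equation}\label{eq:sumform}
\norm{\vec g^0(\vec x)}_*=\norm{\vec x}_H,\qquad
\vec y^HGF_zG\vec x=\sum_i\vec g_i(\bar z,\vec y)^H\Sigma_{\cW_i}(z)^{-1}\vec g_i(z,\vec x).
\end{equation}
By \eqref{eq:omega}, a sequence of the form $(\tau_i\vec c_i)_i$ has squared norm $\sum_i\omega_i\gamma_i^2|\tau_i|^2$.

Let $z=t$ and $\norm{\vec x}_H=1$. From \eqref{eq:g}, \eqref{eq:real}, \eqref{eq:H1} and \eqref{eq:H2},
\[
\norm{\vec g(t,\vec x)-\vec g^0(\vec x)}_*\le\frac{2\rho+2\rho^2}{1-\rho^2}=\frac{2\rho}{1-\rho}=:u .
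\]
Moreover $\Sigma_{\cW_i}(t)=\Sigma_{\cP_i}(t)+d_i(t)\vec c_i\vec c_i^H$, so \eqref{eq:real} and \eqref{eq:omega} give
\[
\Sigma_{\cP_i}(t)\preceq\Sigma_{\cW_i}(t)\preceq(1-\rho^2)^{-1}\Sigma_{\cP_i}(t).
\]
By \eqref{eq:sumform},
\[
(1-\rho^2)\max\{0,1-u\}^2\le\vec x^HHF_tH\vec x\le(1+u)^2 .
\]
Since $u\ge\rho$, the left-hand side is at least $1-2u$. Thus $|\vec x^HH\Delta(t)H\vec x|\le2u+u^2=4\rho/(1-\rho)^2$, which is \eqref{eq:resreal}.

For general $z$, the zeros of $\chi_i$ lie in $[\alpha,\beta]$. Hence $|\chi_i(t)/\chi_i(z)|\le\kappa^k$ and $|\sigma_i(z)|\le L|\sigma_i(t)|$. Combining this with \eqref{eq:real} and \eqref{eq:complex}, we get
\[
\gamma_i\lambda_i|\sigma_i(z)|\le\frac{2\kappa}{1-\rho^2}\min\{1,L\varrho_i\}.
\]
By \eqref{eq:shift} and $\Sigma_{\cP_i}(t)\succeq(\alpha-t)I$, the sequence $((t-z)P_{\cB_{i+1}}\vec x)_i$ has norm at most $2\norm{\vec x}_H$. With $\ell=\sqrt{1+2\log L}$, it follows from \eqref{eq:g}, \eqref{eq:complex}, \eqref{eq:H1} and \eqref{eq:H3} that
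\[
\norm{\vec g(z,\vec x)}_*\le\Big(3+\frac{4\kappa\ell+12\kappa}{1-\rho^2}\Big)\norm{\vec x}_H\le\frac{19\kappa\ell}{1-\rho}\norm{\vec x}_H .
\]
The same bound holds at $\bar z$. Since $\vec e^H\Sigma_{\cP_i}(t)\vec e$ is the minimum of $\norm{\vec w}_H^2$ over $\vec w\in\vec e+\cP_i$, \eqref{eq:schurform} and \eqref{eq:coercive} give $|\vec e^H\Sigma_{\cW_i}(z)\vec e|\ge\kappa^{-1}\vec e^H\Sigma_{\cP_i}(t)\vec e$. Therefore
\[
\norm{\Sigma_{\cP_i}(t)^{1/2}\Sigma_{\cW_i}(z)^{-1}\Sigma_{\cP_i}(t)^{1/2}}_2\le\kappa .
\]
By the Cauchy--Schwarz inequality in \eqref{eq:sumform}, and since $G\Delta(z)G=GF_zG-G$,
\[
|\vec y^HG\Delta(z)G\vec x|\le\Big(\frac{361\kappa^3\ell^2}{(1-\rho)^2}+1\Big)\norm{\vec x}_H\norm{\vec y}_H .
\]
To obtain \eqref{eq:rescomplex}, replace $\vec x$ and $\vec y$ by $R(z)\vec x$ and $R(\bar z)\vec y$, and note that $\norm{R(\bar z)\vec y}_H=\norm{R(z)\vec y}_H$.
\end{proof}

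\begin{corollary}\label{cor:resolvent}
Let $\alpha>0$ and $0<\delta\le1/2$, and let $z\ne0$ lie outside the interior of $\Omega_\delta$. There is $t\in[-2|z|,-|z|]$ such that, for all $\vec x,\vec y$,
\[
|\vec y^H\Delta(z)\vec x|\le\frac{Ck\log(1/\delta)}{\delta^3(1-\rho(t))^2}\big(\vec x^Hw_z(T)\vec x\big)^{1/2}\big(\vec y^Hw_z(T)\vec y\big)^{1/2},\qquad w_z(x):=\frac{x+2|z|}{|x-z|^2}.
\]
Moreover, $w_z\le8/(\delta^2|z|)$ on $[\alpha,\beta]$.
\end{corollary}
\begin{proof}
For $x\in[\alpha,\beta]$ we have $|x-z|\ge\delta x$, so $x+2|z|\le3x+2|x-z|\le(4/\delta)|x-z|$. This gives the bound on $w_z$. It also gives \eqref{eq:admissible} with $\kappa=4/\delta$ for every $t\in[-2|z|,-|z|]$. Choose $t$ to maximize $|q|$ on this interval. The point $z$ lies on a Bernstein ellipse of the interval with $\cosh(\log R)\le5$, so $|q(z)|\le10^k|q(t)|$. Now apply \eqref{eq:rescomplex} with $L=(40/\delta)^k$.
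\end{proof}

\section{Analysis and comparison with existing bounds}\label{sec:analysis}

We now turn the resolvent estimates into bounds on $\yh-\vec y_s$, examine their sharpness, and relate them to earlier results.

\subsection{Theoretical results}
The results of this subsection hold in the setting of Section~\ref{subsec:algorithm}, for all $s$ and $m$, and for both polynomial and rational outer iterations. We begin with Markov functions.

\begin{theorem}\label{thm:markov}
Let $\alpha>0$ and
\begin{equation}\label{eq:markov}
f(x)=\int_{(-\infty,0]}\frac{d\mu(t)}{x-t},
\end{equation}
where $\mu$ is a nonzero positive measure with $f(\alpha)<\infty$. Assume that $\rho(t)\le\eta<1$ on the support of $\mu$, and let $\varepsilon=4\eta/(1-\eta)^2$. Then
\begin{equation}\label{eq:loewner}
(1-\varepsilon)f(T)\preceq F(f)\preceq(1+\varepsilon)f(T).
\end{equation}
In particular,
\[
\norm{\yh-\vec y_s}_2\le\varepsilon\sqrt{f(\alpha)\,\vec b^H\yh}\le\varepsilon\norm f_{[\alpha,\beta]}\norm{\vec b}_2
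\qquad\text{and}\qquad|\vec b^H(\yh-\vec y_s)|\le\varepsilon\,\vec b^H\yh .
\]
\end{theorem}
\begin{proof}
We have $F(f)-f(T)=\int\Delta(t)\,d\mu(t)$ and $f(T)=\int R(t)\,d\mu(t)$. Integrating \eqref{eq:resreal} gives \eqref{eq:loewner}. Thus $F(f)-f(T)=f(T)^{1/2}Zf(T)^{1/2}$ with $\norm Z_2\le\varepsilon$. The remaining bounds follow from \eqref{eq:F}, since $\norm{f(T)}_2\le f(\alpha)=\norm f_{[\alpha,\beta]}$ and $\vec b^H\yh=\norm{\vec b}_2^2\,\vec e_1^Hf(T)\vec e_1$.
\end{proof}

The second theorem needs no integral representation of $f$. Like \eqref{eq:CS}, it is stated in terms of the rational approximation error of $f$ itself.

\begin{theorem}\label{thm:analytic}
Let $0<2\alpha\le\beta$ and $0<\theta\le1/2$. Assume that $f$ is analytic on $\Omega_\theta$, that $\Omega_\theta$ contains no inner poles, and that $\rho(t)\le\eta<1$ for all $t\le0$.
\begin{enumerate}[(a)]
\item For every $0<\delta\le\theta$,
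\[
\norm{\yh-\vec y_s}_2\le\frac{Ck\log(1/\delta)}{\delta^3(1-\eta)^2}\Big(\frac1\delta+\log\frac\beta\alpha\Big)\norm{\vec b}_2\min_{r\in\Pi_k/q}\norm{f-r}_{\Omega_\delta}.
\]
\item Let $E=\min_{r\in\Pi_k/q}\norm{f-r}_{[\alpha,\beta]}$. If $E=0$, then $\vec y_s=\yh$. Otherwise,
\[
\norm{\yh-\vec y_s}_2\le\frac{CN^{10}}{\theta^5(1-\eta)^2}\,E\,\norm{\vec b}_2,\qquad
N:=k+\log\frac\beta\alpha+\log\frac{\norm f_{\Omega_\theta}}E .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Gamma=\partial\Omega_\delta$. We first show that
\begin{equation}\label{eq:weight}
\int_\Gamma w_z(x)\,|dz|\le C\Big(\frac1\delta+\log\frac\beta\alpha\Big)\qquad\text{for }x\in[\alpha,\beta].
\end{equation}
The arc with center $x_0\in\{\alpha,\beta\}$ has length at most $2\pi\delta x_0$, and $w_z(x)\le16/(\delta^2x_0)$ on it. Each of the two segments lies on a line at distance $\delta x$ from $x$, so its part with $|z|\le2x$ contributes at most $5x\cdot\pi/(\delta x)$. On the remaining part, $2x\le|z|\le\beta$ and $w_z(x)\le10/|z|$. This proves \eqref{eq:weight}.

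By the spectral theorem, the right-hand side of \eqref{eq:weight} also bounds $\int_\Gamma\vec x^Hw_z(T)\vec x\,|dz|$ when $\norm{\vec x}_2=1$. Insert Corollary~\ref{cor:resolvent} into \eqref{eq:contour} and apply the Cauchy--Schwarz inequality to the integral. This bounds $\norm{F(f)-f(T)}_2$, and (a) follows from \eqref{eq:F}.

If $E=0$, then (b) follows from Proposition~\ref{prop:exact}. Otherwise, let $r$ attain $E$, note that $E\le\norm f_{\Omega_\theta}$, and take $\delta=\theta/(8N)^2$. Proposition~\ref{prop:bernstein} gives $\norm{f-r}_{\Omega_\delta}\le9E$. The claim follows from (a), since $k\le N$, $\log(\beta/\alpha)\le1/\delta$ and $\log(1/\delta)\le CN/\theta$.
\end{proof}

\subsection{Sharpness}
We show that the growth with $s$ is real if $f$ and the poles are unrestricted. We also show that the factor $4\eta/(1-\eta)^2$ in Theorem~\ref{thm:markov} cannot be replaced by anything smaller than $2\eta/(1-\eta)$.

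\begin{proposition}\label{prop:sharp}
Let $k,m\ge1$.
\begin{enumerate}[(a)]
\item For every $s\ge2$ and every continuous $f$,
\[
\norm{\yh-\vec y_s}_2\le2s\norm{\vec b}_2\min_{r\in\Pi_k/q}\norm{f-r}_{\mathbb W(A)}.
\]
No smaller factor than $2s$ is valid for all $A$, $\vec b$, inner poles and functions analytic on $\mathbb W(A)$, even if the minimum is replaced by $\norm f_{\mathbb W(A)}$.
\item Let $0<\eta<1$. The supremum of $\norm{\yh-\vec y_s}_2/(\norm f_{[\alpha,\beta]}\norm{\vec b}_2)$, over all $s$ and all data satisfying the assumptions of Theorem~\ref{thm:markov}, is at least $2\eta/(1-\eta)$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:exact}, $F(f)-f(T)=F(f-r)-(f-r)(T)$. This is a sum of $2s$ matrices of norm at most $\norm{f-r}_{\mathbb W(A)}$, which proves the inequality in (a).

For the lower bounds, choose $1=w_1>\dots>w_{M+1}>0$, and let $\tau_0=0$ and $\tau_l=1/w_l$. Define a positive definite tridiagonal matrix $K\in\C^{M\times M}$ by
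\[
\vec x^HK\vec x=\sum_{l=1}^{M+1}\frac{|x_l-x_{l-1}|^2}{\tau_l-\tau_{l-1}},\qquad x_0=x_{M+1}=0 .
\]
Let $D=\operatorname{diag}(\epsilon,1,\dots,1)$ with $\epsilon>0$. Take $A=DKD$, $\vec b=\vec e_1$, $[\alpha,\beta]=\mathbb W(A)$ and the inner poles $0,\infty,\dots,\infty$. Polynomial Lanczos gives a diagonal $\widehat Q$ with entries $\pm1$, so we may compute with $A$ in place of $T$.

For $1\le p<j\le M+1$, let $\cY(p,j)$ be the set of vectors $D^{-1}\vec x$ with $x_l=\tau_lx_1$ for $l\le p$ and $x_l=0$ for $l\ge j$. The leading block of $K$ of order $j$ maps $(\tau_1,\dots,\tau_j)$ to a multiple of $\vec e_j$. Proposition~\ref{prop:subspaces}(a) therefore gives
\[
\cW_i=\cY(im+1,\,im+k+1),\qquad\cX_{i+1}=\cY(im+1,\,im+k+m+1),\qquad\C^M=\cY(1,M+1).
\]
Let $Z$ be a basis of $D\cY(p,j)$, which does not depend on $\epsilon$. The minimum of $\vec x^HK\vec x$ on this space subject to $x_1=1$ is $\tau_p+\tau_p^2/(\tau_j-\tau_p)=1/(w_p-w_j)$. Hence $\vec e_1^HZ(Z^HKZ)^{-1}Z^H\vec e_1=w_p-w_j$, and as $\epsilon\to0$,
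\[
\epsilon^2R_{\cY(p,j)}(0)=(\epsilon D^{-1})Z(Z^HKZ)^{-1}Z^H(\epsilon D^{-1})\longrightarrow(w_p-w_j)\vec e_1\vec e_1^H .
\]
In particular, $\alpha>\epsilon^2$ for small $\epsilon$. If $f(x)=g(\epsilon^2/x)$ with $g$ continuous and $g(0)=0$, then
\begin{equation}\label{eq:limit}
f_{\cY(p,j)}\vec e_1\longrightarrow g(w_p-w_j)\vec e_1 .
\end{equation}

For (a), take $w_l=2^{1-l}$. The $2s$ subspaces $\cX_1,\dots,\cX_s$, $\cW_1,\dots,\cW_{s-1}$ and $\C^M$ correspond to distinct pairs $(p,j)$. By uniqueness of finite binary expansions, they give distinct numbers $w_p-w_j\in(0,1)$. There is a polynomial $g$ with $g(0)=0$ and $\norm g_{[0,1]}\le1$ that is arbitrarily close to $1$ at the numbers given by the $\cX_i$, and to $-1$ at the others. For small $\epsilon$ we then have $\norm f_{\mathbb W(A)}\le1$, while \eqref{eq:F} and \eqref{eq:limit} show that $\norm{\yh-\vec y_s}_2$ is arbitrarily close to $2s$.

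For (b), take $w_l=1-(l-1)/(M+1)$, $c=2\eta/(1-\eta)$ and $g(w)=w/(1+cw)$. Then $f(x)=\epsilon^2/(x-t)$ with $t=-c\epsilon^2$, and $\norm f_{[\alpha,\beta]}\le1/(1+c)$ for small $\epsilon$. With $r(x)=2/((c+2)x)$ we have $1-(x-t)r(x)=\eta(1-2\epsilon^2/x)$, so $\rho(t)\le\eta$. By \eqref{eq:limit},
\[
\lim_{\epsilon\to0}\norm{\yh-\vec y_s}_2=\Big|s\,g\Big(\frac{k+m}{M+1}\Big)-(s-1)\,g\Big(\frac k{M+1}\Big)-g\Big(\frac M{M+1}\Big)\Big| .
\]
Since $g(w)=w+O(w^2)$, this tends to $1-g(1)=c/(1+c)$ as $s\to\infty$. The supremum in (b) is therefore at least $c$.
\end{proof}

\subsection{Comparison with other bounds}
The bound \eqref{eq:CS} comes from applying the low-rank update estimate of \cite{BCKS21} once per cycle. Proposition~\ref{prop:sharp}(a) shows that, under its assumptions alone, the factor can be reduced only to $2s$. With $[\alpha,\beta]=\mathbb W(A)$, the quantity $E$ in Theorem~\ref{thm:analytic}(b) is at most the minimum in \eqref{eq:CS}. If $\theta$ is fixed, $\eta\le1/2$, and $k$ is polylogarithmic in $\beta/\alpha$ and in the accuracy, then the factor in front of $E$ is polylogarithmic too. It is nevertheless larger than $2s$ for moderate $s$.

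Theorem~\ref{thm:markov} is effective for moderate $s$ as well. Integrating the approximants in \eqref{eq:rho} gives the usual a priori estimate $E\le\eta\norm f_{[\alpha,\beta]}$ for Markov functions. Inserted in \eqref{eq:CS}, an estimate of this kind produces the factor $4(s-1)\eta$, whereas we obtain $4\eta+O(\eta^2)$. For poles tailored to one particular $f$, the error $E$ can be much smaller than $\eta\norm f_{[\alpha,\beta]}$, and Theorem~\ref{thm:analytic} is then the relevant statement.

The dependence on $s$ can also be avoided by changing the method. One may replace $f$ by an explicit rational approximant, but this gives up the advantage of needing only the poles. One may also use the recursion of \cite{CHK}, which retains a block rational Krylov subspace and stores $m+2k$ basis vectors. Our bounds apply to the method that evaluates $f$ directly and stores $m+k$ basis vectors.

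\section{Applications}\label{sec:applications}

We conclude the analysis with the two classes of functions used in the experiments of \cite{CS}.

\subsection{Exponential function}
For the exponential, the inner poles are usually chosen independently of $A$. The number $\eta$ in Theorem~\ref{thm:analytic} may then approach $1$ as $\norm A_2$ grows. The decay of the function makes up for this.

\begin{theorem}\label{thm:exp}
Let $f(x)=e^{-x}$ and $0<\theta\le1/2$. Assume that the inner poles $\xi_j$ are finite and satisfy $|\xi_j-x|>\theta(1+x)$ for all $x\ge0$. Let
\[
E=\min_{r\in\Pi_k/q}\norm{f-r}_{[0,\infty)},\qquad N=1+k+\max_j|\xi_j|+\log(1/E).
\]
Then, for every positive semidefinite $A$ and all $s$ and $m$,
\[
\norm{\yh-\vec y_s}_2\le C_\theta N^{20}E\,\norm{\vec b}_2 .
\]
\end{theorem}
\begin{proof}
Shift the matrix and the poles by $1$. Then $f(x)=e^{1-x}$ and $\alpha=1$, and each pole satisfies $|\xi|\le N$ and $|\xi-x|>\theta x$ for $x\ge1$. Let $r$ attain $E$. Set $Z=2N^4$ and $\delta=\theta/(8N)^2$, and take $\beta\ge2Z$ so large that $[1,\beta]$ contains the shifted spectrum.

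We first bound $\Delta$. Fix a pole $\xi$, and note that $x+|\xi|\le(3/\theta)|x-\xi|$ for $x\ge1$. Define $r_0\in\Pi_k/q$ by
\[
r_0(x)=\frac1{x-\xi}\quad\text{if $\xi$ is real},\qquad r_0(x)=\frac{x+|\xi|}{(x-\xi)(x-\bar\xi)}\quad\text{otherwise}.
\]
Then $1\le(x+|\xi|)r_0(x)\le9/\theta^2$ on $[1,\infty)$. For $t\le0$, the positive function $(x-t)r_0(x)$ thus varies on $[1,\infty)$ by a factor of at most $C_\theta(N+|t|)$. Using a suitable multiple of $r_0$ in \eqref{eq:rho}, we get $(1-\rho(t))^{-1}\le C_\theta(N+|t|)$. By Corollary~\ref{cor:resolvent}, for $z\ne0$ outside the interior of $\Omega_\delta$,
\begin{equation}\label{eq:expres}
\norm{\Delta(z)}_2\le C_\theta N^{12}(N+|z|)^2/|z| .
\end{equation}

Next we bound $r$ on the circle $|z|=Z$. For $x\ge2N^2$ we have $f(x)\le E$, so $|r(x)|\le2E$. Write $r(1/w)=p(w)/\prod_j(1-\xi_jw)$ with $p\in\Pi_k$. For $|w|\le1/(2N^2)$, the denominator has modulus between $1/2$ and $2$. Hence $|p|\le4E$ on $[0,1/(2N^2)]$. By \eqref{eq:ellipse} with $d=N^{-2}$ and Bernstein's inequality, $|p(w)|\le4e^2E$ for $|w|=1/Z$. Thus $|r(z)|\le8e^2E$ for $|z|=Z$.

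Split $\partial\Omega_\delta$ into the part $\Gamma_1$ in $|z|\le Z$ and the rest $\Gamma_2$. Let $\Gamma_3$ be the arc of $|z|=Z$ outside the interior of $\Omega_\delta$. By Proposition~\ref{prop:exact}, $r\Delta$ is analytic between $\Gamma_1$ and $\Gamma_3$, so its integrals over these two curves agree up to sign. We apply \eqref{eq:contour} with the zero rational function and write $f=(f-r)+r$ on $\Gamma_1$. This gives
\[
2\pi\norm{F(f)-f(T)}_2\le\int_{\Gamma_1}|f-r|\,\norm\Delta_2|dz|+\int_{\Gamma_3}|r|\,\norm\Delta_2|dz|+\int_{\Gamma_2}|f|\,\norm\Delta_2|dz| .
\]
Proposition~\ref{prop:bernstein} with $B=e^{1/2}$ gives $|f-r|\le9E$ on $\Gamma_1$. By \eqref{eq:expres}, the first two integrals are at most $C_\theta N^{12}Z^2E$. On $\Gamma_2$ we have $|f(z)|\le e^{1-|z|/3}$, so the third integral is at most $C_\theta N^{12}Z^2e^{-Z/3}$. Since $e^{-Z/3}\le e^{-N}\le E$ and $Z^2=4N^8$, the claim follows from \eqref{eq:F}.
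\end{proof}

Every list of finite poles outside $[0,\infty)$ satisfies the assumption for some $\theta$. For such a list, the compression error for $e^{-\tau A}\vec b$ is therefore bounded by a fixed multiple of $E\norm{\vec b}_2$, uniformly in $\tau\ge0$, in $A\succeq0$ and in the number of cycles.

\subsection{Markov functions}
For $0<\alpha<\beta$, the solution of Zolotarev's third problem is a rational function $\varphi=p/q$ with $p,q\in\Pi_k$, real negative poles, and
\begin{equation}\label{eq:zolotarev}
\frac{\max_{[\alpha,\beta]}|\varphi|}{\inf_{(-\infty,0]}|\varphi|}\le\eta_k:=4\exp\Big(-\frac{\pi^2k}{\log(16\beta/\alpha)}\Big);
\end{equation}
see \cite[Section~6.2]{BR09} and \cite{BT17}. We call its poles the Zolotarev poles.

\begin{corollary}\label{cor:zolotarev}
Let $0<\alpha<\beta$ and $0<\epsilon\le1/2$. Suppose that the inner poles are the Zolotarev poles, with
\[
k\ge\pi^{-2}\log(20/\epsilon)\log(16\beta/\alpha).
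\]
Then $\norm{\yh-\vec y_s}_2\le\epsilon\norm f_{[\alpha,\beta]}\norm{\vec b}_2$ for every Markov function \eqref{eq:markov} and all $s$ and $m$.
\end{corollary}
\begin{proof}
Let $t\le0$. If $t$ is a pole, then $\rho(t)=0$. Otherwise $1-\varphi(x)/\varphi(t)=(x-t)r(x)$ for some $r\in\Pi_{k-1}/q$, so \eqref{eq:zolotarev} gives $\rho(t)\le\eta_k\le\epsilon/5\le1/10$. Apply Theorem~\ref{thm:markov}, noting that $4\eta_k/(1-\eta_k)^2\le5\eta_k$.
\end{proof}

The same argument with \eqref{eq:CS} requires $\log(16(s-1)/\epsilon)$ in place of $\log(20/\epsilon)$. It thus needs an a priori bound on $s$, and about $\pi^{-2}\log s\,\log(16\beta/\alpha)$ more stored vectors.

\begin{remark}
Adding inner poles increases neither $\rho$ nor the approximation error $E$. By \eqref{eq:zolotarev}, one can therefore always achieve $\eta\le1/2$ in Theorem~\ref{thm:analytic} by appending $\lceil\pi^{-2}\log8\,\log(16\beta/\alpha)\rceil$ Zolotarev poles to a given list.
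\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have bounded the compression error of the method of Casulli and Simunec independently of the number of cycles in three situations: Markov functions of positive definite matrices, functions analytic in a pole-free relative neighborhood of a positive spectral interval, and the exponential of a negative semidefinite matrix with finite inner poles. For Markov functions the constant is explicit, and for accurate poles it is within a factor of about $2$ of the best possible. For unrestricted functions and poles, the optimal factor is $2s$. We do not know the smallest admissible exponents in Theorems~\ref{thm:analytic} and~\ref{thm:exp}, and we have not considered rounding errors.

\end{document}
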